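# Additional Lags Reduce the Minimax Forecasting Risk in Nonparametric Functional Autoregression of Order One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\mathcal X_{i+1}=\Psi(\mathcal X_i)+\mathcal E_{i+1}$ in a Hilbert space, where $\Psi$ is an unknown bounded $\rho$-contraction and the innovations are Gaussian with known covariance. A rule is learned from $n$ curves and applied to $p$ consecutive new curves, in order to forecast the leading score of the next one. Let $R_n(p)$ be the minimax excess risk. The case $p=1$ is componentwise estimation of $\Psi$.

Although the process is Markov of known order one, the risk can decay geometrically in $p$. If the innovation eigenvalues are of order $j^{-a}$ and $\rho<1/\sqrt2$, then $(\log n)^aR_n(p)$ lies between constant multiples of $\rho^{2p}$ and $(2\rho^2)^p+1/\log\log n$. No fixed number of lags is then rate-optimal. If the covariance is a projection of large rank $d$, then for every $\rho<1$ the risk is of exact order $\rho^{2p}$ for all $n$ between a polynomial and an exponential in $d$. An accuracy that needs exponentially many curves when $\Psi$ is estimated and plugged in therefore needs only polynomially many when more lags are used.

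## 1. Introduction

### Motivation

Curves observed in sequence are often described by the first-order functional autoregression

$$\mathcal X_{i+1}=\Psi(\mathcal X_i)+\mathcal E_{i+1}.$$

If $\Psi$ is known, the best forecast is $\Psi(\mathcal X_n)$ and the earlier curves are irrelevant. The usual statistical approach copies this structure: estimate $\Psi$, then evaluate the estimate at the last curve. Zhu (2015) and Zhu and Politis (2017) carry out this programme with a kernel estimator. They reduce it, one component at a time, to a regression with scalar response, and they bootstrap that regression.

We ask whether the reduction loses anything, and we show that it does. One component of $\Psi$ is harder to estimate than the corresponding regression function. Moreover, forecasting that component is strictly easier than estimating it.

### Previous related work

**Functional autoregression.** Bosq (2000) develops the linear model, and Mas and Roche (2026) obtain its minimax prediction rates. For nonlinear operators, Zhu and Politis (2017) and Krebs and Franke (2018) study kernel estimators and their bootstrap. Suzuki and Terada (2026) give conditions for mixing and rates for Urysohn operators. All of these forecast by applying an estimated operator to one curve.

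**Nonparametric functional regression.** Kernel methods are analysed by Ferraty, Mas and Vieu (2007) and, under dependence, by Delsol (2009). Mas (2012), Meister (2016) and Adcock, Maier and Parhi (2025) show that minimax rates are typically logarithmic. The closest result is due to Liu (2026). For bounded Lipschitz maps and a known Gaussian design with eigenvalues of order $j^{-a}$, the minimax squared error is of order $(\log n)^{-a-1}$ for a scalar response and $(\log n)^{-a}$ for a Hilbert-valued one. Bizeul and Klartag (2025) treat scalar Lipschitz regression in high dimension.

**Borrowed ideas.** Our lower bound adapts the randomly projected tensor features of Liu (2026), and Lemma 4 uses the Hermite weights of that paper. That an unknown design law can obstruct learning goes back to Dudley, Kulkarni, Richardson and Zeitouni (1994). Our forecast resembles the insertion of observed low modes into a simulated trajectory (Olson and Titi, 2003). Changing measure on low modes only is familiar from couplings of stochastic PDEs (Hairer, 2002).

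### Main interest

Throughout, $\Psi$ is a bounded $\rho$-contraction and the innovations are Gaussian with known eigenvalues $\lambda_j$. The risk $R_n(p)$ is defined in Section 2.

- **Theorem 1.** For every spectrum and $p\le n$, $R_n(p)\ge c\rho^{2p}\lambda_{\lceil3\log n\rceil+16}$.
- **Theorem 2.** If $\lambda_j\asymp j^{-a}$, then $R_n(p)\asymp(\log n)^{-a}$ for each fixed $p$. This exceeds the scalar regression rate by a factor $\log n$. If also $\rho<1/\sqrt2$, the constant decays geometrically in $p$, and a slowly growing $p$ gives a strictly faster rate.
- **Theorem 3.** If the spectrum is essentially flat on $d$ coordinates, then $R_n(p)\asymp\rho^{2p}$ for $d^{k(p,\rho)}\le n\le e^{d/6-6}$.

The mechanism is as follows. The operator can store a simple feature of yesterday's curve in today's fine detail, in a code that is too complex to learn, and then decode it tomorrow. A rule that sees only today's curve must break the code. A rule that also sees yesterday's curve can read the feature directly. The upper bounds show that older curves help in this way uniformly over the whole class.

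## 2. The Model

### FAR(1)

Let $\mathbb H$ be a separable Hilbert space with orthonormal basis $\{e_j\}_{j\ge1}$. We consider the stationary solution of

$$\mathcal X_{i+1}=\Psi(\mathcal X_i)+\mathcal E_{i+1},\qquad i\in\mathbb Z.\tag{1}$$

### The auxiliary model and the risk

Put $X_i=\langle\mathcal X_i,e_1\rangle$, $\varepsilon_i=\langle\mathcal E_i,e_1\rangle$ and $\psi=\langle\Psi(\cdot),e_1\rangle$. Then

$$X_{i+1}=\psi(\mathcal X_i)+\varepsilon_{i+1}.\tag{2}$$

We observe a learning sample $\mathcal X_1,\dots,\mathcal X_n$. The testing curves $\mathcal X'_1,\dots,\mathcal X'_p$ come from an independent stationary solution of (1). A *$p$-lag rule* is a measurable function $\hat g$ of the learning sample and the testing curves. Its mean squared error as a forecast of $X'_{p+1}$ is $\operatorname{var}(\varepsilon_1)+E(\hat g-\psi(\mathcal X'_p))^2$. We therefore define

$$R_n(p)=\inf_{\hat g}\sup_{\Psi\in\mathcal F}E\big(\hat g-\psi(\mathcal X'_p)\big)^2,\tag{3}$$

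with the class $\mathcal F$ given in (A2) below.

The risk is nonincreasing in $p$. For $p=1$ it is the minimax risk for estimating $\psi$ in $L^2$ of the stationary law. That case covers all kernel estimators, with any kernel, bandwidth and semi-metric chosen from the learning sample. Forecasting at the end of the learning sample itself is treated in Corollary 2.

## 3. Assumptions and Notations

### Assumptions

The first two assumptions hold throughout.

**(A1)** The $\mathcal E_i$ are i.i.d. centred Gaussian with known covariance $\Gamma$, where $\Gamma e_j=\lambda_je_j$, $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum\lambda_j<\infty$.

**(A2)** For a known $\rho\in(0,1)$, $\Psi$ belongs to the class $\mathcal F$ of maps $\mathbb H\to\mathbb H$ with $\sup\|\Psi\|\le1$ and $\|\Psi(x)-\Psi(x')\|\le\rho\|x-x'\|$.

The others are imposed where stated.

**(A3)** $c_0j^{-a}\le\lambda_j\le C_0j^{-a}$ for some $a>1$ and $c_0,C_0>0$.

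**(A4)** $\sum_j\lambda_j\le d$ for an integer $d\ge2$.

**(A5)** $\lambda_j\ge1/2$ for $j\le d/2$.

Brownian motion and the Brownian bridge satisfy (A3) with $a=2$. A projection of rank $d$ satisfies (A4) and (A5). Constants $c,C>0$ depend only on $\rho$, and also on $a,c_0,C_0$ when (A3) is assumed.

### Some notations

Let $\xi=(\rho^{l/2}\mathcal E_{1-l})_{l\ge0}$, a Gaussian element of $\ell^2(\mathbb H)$. Iterating (1) gives $\mathcal X_1=G_\Psi(\xi)$. By the Cauchy–Schwarz inequality, $G_\Psi$ is $(1-\rho)^{-1/2}$-Lipschitz. Also $\|G_\Psi-G_\Phi\|\le2$ for all $\Psi,\Phi\in\mathcal F$.

Let $Z=(Z_\ell)$ be a centred Gaussian vector in $\ell^2$ with law $\gamma$ and independent coordinates of variances $v_\ell>0$. Coordinates of variance zero are always omitted. We use the Gaussian concentration inequality (Ledoux, 2001): if $F$ is real and $A$-Lipschitz and all $v_\ell\le\sigma^2$, then

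$$Ee^{b(F(Z)-EF(Z))}\le e^{b^2A^2\sigma^2/2},\qquad b\in\mathbb R.\tag{4}$$

For a real or $\mathbb H$-valued $F$, write $F=\sum_\alpha F_\alpha H_\alpha$ for its expansion in orthonormal Hermite polynomials. Write $\Pi_\Lambda F$ for the sum over $\alpha\in\Lambda$, and $\|F\|_r$ for the norm in $L^r(\gamma)$.

Given $t_\ell\ge0$ and an independent copy $\tilde Z$, set $Z'_\ell=e^{-t_\ell}Z_\ell+(1-e^{-2t_\ell})^{1/2}\tilde Z_\ell$. Then

$$S_tF:=E[F(Z')\mid Z]=\sum_\alpha e^{-t\cdot\alpha}F_\alpha H_\alpha .$$

The vector $Z-Z'$ is independent of $Z+Z'$, and its coordinates have variances at most $2t_\ell v_\ell$. Moreover,

$$\sum_{t\cdot\alpha>1}\|F_\alpha\|^2\le2\sum_\alpha(1-e^{-t\cdot\alpha})\|F_\alpha\|^2=E\|F(Z)-F(Z')\|^2.\tag{5}$$

Finally, put $\Lambda_K=\{\alpha:\sum_\ell\alpha_\ell/v_\ell\le K\}$.

## 4. A Lower Bound for Rules with $p$ Lags

**Theorem 1.** *Assume (A1)–(A2) and $1\le p\le n$. Put*

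$$r_{n,p}=\tfrac1{60}\,\rho^{p+1}\sqrt{(1-\rho^2)\,\lambda_{\lceil3\log n\rceil+16}}\,.$$

*For every $p$-lag rule there is a $\Psi\in\mathcal F$ with $P(|\hat g-\psi(\mathcal X'_p)|\ge r_{n,p})\ge1/3$. In particular, $R_n(p)\ge r_{n,p}^2/3$.*

### Proof of Theorem 1

Let $k=\lceil3\log n\rceil+15$. We may assume $\lambda_{k+1}>0$.

**Step 1: a random code.** Let $(b_h)_{h\in\mathbb Z_8}$ be the standard basis of $\mathbb R^8$. On $\mathbb R/8\mathbb Z$ define

$$\varphi(h+u)=\cos(\pi u/2)\,b_h+\sin(\pi u/2)\,b_{h+1},\qquad h\in\mathbb Z_8,\quad 0\le u<1.$$

For $s\in(\mathbb R/8\mathbb Z)^k$ let $v(s)=\varphi(s_1)\otimes\dots\otimes\varphi(s_k)$. The torus is divided into $8^k$ unit cells, and the coordinates of $v$ are indexed by their vertices. The map $v$ is continuous, and $v(s)$ is a unit vector supported on the vertices of the cell of $s$. Inside a cell, the partial derivatives of $v$ are orthogonal and have norm $\pi/2$.

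Let $M$ be a $q\times8^k$ matrix with i.i.d. $N(0,1/q)$ entries, and put $W(s)=Mv(s)$. Let $\mathcal A$ be the event that

- $\|W(s)\|\le2$ for all $s$, and $W$ is $\pi$-Lipschitz;
- $\|W(s)-W(s')\|\ge1$ whenever the cells of $s$ and $s'$ have no common vertex.

We claim that $P(\mathcal A)\ge0.99$ if $q=C_1k^2$, for a large absolute integer $C_1$.

Let $T$ be the set of unit vectors of the following three forms: $v(s)$; $(2/\pi)Dv(s)w$ with $\|w\|=1$; and $(v(s)-v(s'))/\sqrt2$ for cells with no common vertex. The event $\mathcal A$ holds if $\sup_{x\in T}|\|Mx\|-1|\le1/4$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that

$$E\sup_{x\in T}\big|\|Mx\|-1\big|\le Cq^{-1/2}E\sup_{x\in T}|\langle\zeta,x\rangle|,$$

where $\zeta$ is a standard Gaussian vector. The set $T$ is a union of at most $3\cdot8^{2k}$ images, under $Ck$-Lipschitz maps, of subsets of $\mathbb R^{2k}$ of diameter at most $Ck$. By Dudley's entropy bound, the last expectation is at most $C\sqrt{k\log k}\le Ck$. Markov's inequality proves the claim.

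Next let $S_0=\{s:s_1\in[0,3)\}$ and $S_1=\{s:s_1\in[4,7)\}$. No cell of $S_0$ shares a vertex with a cell of $S_1$. Define the 1-Lipschitz decoder

$$D(w)=\sup_{s\in S_0}\big(\tfrac12-\|w-W(s)\|\big)_+ .$$

**Step 2: the operator.** Choose $p$ disjoint blocks of $q$ coordinates, all with indices above $k+1$. Write $x^{(l)}\in\mathbb R^q$ for the $l$-th block of $x$. With $F_0$ the standard normal distribution function, put

$$s(x)_j=8F_0\big(\langle x,e_{j+1}\rangle/\sqrt{\lambda_{j+1}}\big),\quad 1\le j\le k,\qquad a_l=\tfrac1{11}\rho^l\sqrt{(1-\rho^2)\lambda_{k+1}} .$$

Let $\pi_l$ be the projection onto the ball of radius $2a_l$ in $\mathbb R^q$. Define $\Psi$ by

$$\Psi(x)^{(1)}=a_1W(s(x)),\qquad\Psi(x)^{(l+1)}=\rho\,\pi_l(x^{(l)})\quad(1\le l<p),\qquad\psi(x)=a_{p+1}D(x^{(p)}/a_p),$$

with all other coordinates equal to zero.

On $\mathcal A$ each of these maps is $\rho$-Lipschitz, since $8\pi/\sqrt{2\pi}<11$. They read disjoint sets of coordinates and write to disjoint sets of coordinates. Also $\|\Psi\|^2\le4\sum_la_l^2\le1$. Hence $\Psi\in\mathcal F$ on $\mathcal A$.

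For every $M$, the stationary solution is an explicit function of finitely many past innovations. The points $s_i=s(\mathcal X_i)$ and $s'_i=s(\mathcal X'_i)$ are i.i.d. uniform on the torus and independent of $M$. On $\mathcal A$,

$$\|\mathcal X_i^{(p)}-a_pW(s_{i-p})\|\le\sum_{l=1}^p\|\mathcal E^{(l)}_{i-p+l}\|.\tag{6}$$

Let $\mathcal B$ be the event that the right side of (6) is at most $a_p/8$, for $0\le i\le n$ in the learning process and for $0\le i\le p$ in the testing process. Since $\lambda_j\to0$, we can place the blocks so that $P(\mathcal B)\ge0.99$. On $\mathcal A\cap\mathcal B$,

$$\psi(\mathcal X'_p)\ge\tfrac38a_{p+1}\ \text{ if }s'_0\in S_0,\qquad\psi(\mathcal X'_p)=0\ \text{ if }s'_0\in S_1.\tag{7}$$

**Step 3: localisation.** Define $D(w;\bar s)$ as $D(w)$, but with the supremum restricted to cells sharing a vertex with the cell of $\bar s$. An empty supremum is zero. On $\mathcal A$ we have $D(w)=D(w;\bar s)$ whenever $\|w-W(\bar s)\|\le1/2$. Both $D(\cdot\,;\bar s)$ and $W(\bar s)$ use only the columns of $M$ in a box $B(\bar s)$, which has four consecutive vertices in each direction.

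Modify both samples by generating their first coordinates with $D(\mathcal X_i^{(p)}/a_p;s_{i-p})$ in place of $D(\mathcal X_i^{(p)}/a_p)$. Since $\Psi$ does not read the first coordinate, nothing else changes. The modified and original data agree on $\mathcal A\cap\mathcal B$.

The modified data are a function of the following variables:

- the vector $W(s'_0)$;
- the points $s_i$ for $-p\le i\le n$ and $s'_i$ for $-p\le i\le p$, $i\ne0$, which number at most $5n$;
- the columns of $M$ in the boxes of those points;
- the innovations outside the coordinates $2,\dots,k+1$.

**Step 4: the decoded bit is unobserved.** Let $\mathcal N$ be the event that, for each of those $5n$ or fewer points $\bar s$, the cell of $s'_0$ misses $B(\bar s)$ in at least one of the directions $2,\dots,k$. In a given direction they meet with probability $5/8$. Hence $P(\mathcal N^c)\le5n(5/8)^{k-1}\le0.01$.

The event $\mathcal N$ does not involve the first coordinate of $s'_0$. Given all the points, on $\mathcal N$ the vector $W(s'_0)$ is $N(0,I/q)$ and independent of the listed columns. Thus, given $\mathcal N$, the modified data are independent of the first coordinate of $s'_0$, which is uniform.

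Apply $\hat g$ to the modified data. Given $\mathcal N$, the event

$$\{s'_0\in S_0,\ \hat g\le\tfrac3{16}a_{p+1}\}\cup\{s'_0\in S_1,\ \hat g>\tfrac3{16}a_{p+1}\}$$

has probability $3/8$. By (7), with probability at least $0.99\cdot\frac38-0.02>\frac13$, the event $\mathcal A$ holds and the error on the original data is at least $\frac3{16}a_{p+1}\ge r_{n,p}$. Some fixed $M\in\mathcal A$ therefore has the required property. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, let $\hat g\pm\hat w$ be an interval computed, by bootstrap or otherwise, from the learning sample and $p$ testing curves. If it covers $\psi(\mathcal X'_p)$ with probability at least $0.9$ for all $\Psi\in\mathcal F$, then $P(\hat w\ge r_{n,p})\ge1/5$ for some $\Psi\in\mathcal F$.*

This follows because $1/3-0.1>1/5$. The proof of Theorem 1 also applies to randomised rules.

**Remark.** The operators above involve few coordinates. Under (A3) with $p$ fixed, (4) shows that $O((\log n)^3)$ leading coordinates suffice. If $\Gamma$ has rank $d$, then $O(pd^2)$ suffice.

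## 5. Componentwise Forecasting from Several Lags

### The forecasting procedure

The procedure uses a pilot operator $\Phi$, a candidate $\Psi'\in\mathcal F$ with first component $\psi'$, and a threshold $\eta>0$. The pilot is either $\Phi=0$, in which case we put $\theta=\rho$, or a member of $\mathcal F$, in which case we put $\theta=\sqrt2\rho$. We require $\theta<1$.

Let $P_i$ be the projection onto the span of $\{e_j:\lambda_j>\eta\theta^{i-p}\}$, and let $Q_i=I-P_i$. Given curves $x_1,\dots,x_p$, the forecast is computed as follows.

1. Form the leading residual scores $y_i=P_i(x_i-\Phi(x_{i-1}))$ for $i=2,\dots,p$.
2. Draw fresh innovations $\mathcal E_2^*,\dots,\mathcal E_p^*$.
3. Starting from $x_1^*=x_1$, generate
$$x_i^*=P_i\Phi(x^*_{i-1})+Q_i\Psi'(x^*_{i-1})+y_i+Q_i\mathcal E_i^*.$$
4. Define $g(x_1,\dots,x_p)=E^*\psi'(x_p^*)$, where $E^*$ averages over the draws in step 2.

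Thus the observed fine detail is discarded and regenerated under the candidate. The maps $P_i\Phi+Q_i\Psi'$ are $\theta$-Lipschitz, so

$$|g|\le1,\qquad|g(x)-g(x')|\le2\sum_{i=1}^p\theta^{p-i}\|x_i-x'_i\|.\tag{8}$$

We show that a small list of candidates is enough, even though none of them need contain the true code. We then select from the list by least squares.

### Two lemmas

**Lemma 1.** *Let $F$ be real and $A$-Lipschitz with $|F|\le2$, and put $s=A/\sqrt K$. If $\|\Pi_{\Lambda_K}F\|_2\le se^{-2/s}$, then $\gamma(|F|>us)\le Ce^{-u/16}$ for all $u>0$.*

*Proof.* Take $t_\ell=\tau/v_\ell$. Given $Z+Z'$, the difference $F(Z)-F(Z')$ is an odd, $A$-Lipschitz function of $Z-Z'$, whose coordinates have variances at most $2\tau$. By (4),

$$Ee^{b(F(Z)-F(Z'))}\le e^{b^2\tau A^2}.\tag{9}$$

With $\tau=1/K$, (5) and (9) give $\|F-\Pi_{\Lambda_K}F\|_2\le2s$.

It suffices to treat $1\le u\le2/s$. Take $\tau=u/K$. By Jensen's inequality, (9) also holds for $F-S_tF$. Hence $\gamma(|F-S_tF|>us/2)\le2e^{-u/16}$. Furthermore,

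$$\|S_tF\|_2\le se^{-2/s}+2se^{-u}\le3se^{-u}.$$

Chebyshev's inequality gives $\gamma(|S_tF|>us/2)\le36e^{-2u}$. ∎

**Lemma 2.** *Let $\mu$ be a probability measure with density $L$ with respect to $\gamma$.*

*(i) If $E_\gamma e^{bF}\le e^{b^2\sigma^2/2}$ for all $b$, then $E_\mu F^2\le4\sigma^2(1+E_\mu\log L)$.*

*(ii) If $\gamma(|F|>us)\le Ce^{-u/16}$ for all $u$, then $E_\mu F^2\le C's^2(1+E_\mu(\log L)^2)$.*

*Proof.* For (i), combine $E_\gamma e^{F^2/4\sigma^2}\le\sqrt2$ with the entropy inequality $E_\mu f\le E_\mu\log L+\log E_\gamma e^f$.

For (ii), the set $\{|F|\le32s\log L\}$ contributes at most $(32s)^2E_\mu(\log L)^2$. On its complement $L\le e^{|F|/32s}$, so the contribution is at most $E_\gamma F^2e^{|F|/32s}\le Cs^2$. ∎

### Approximation by a finite list

In the next result, $\gamma$ and $\Lambda_K$ refer to $Z=(\xi,\mathcal E_2,\dots,\mathcal E_p)$.

**Proposition 1.** *Let $\Phi$ and $\theta<1$ be as above. Let $\mathcal C\subset\mathcal F$ and $0<\Delta\le\Delta_4$ be such that, for all $\Psi,\Psi'\in\mathcal C$,*

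$$\|G_\Psi-G_{\Psi'}\|_2\le\Delta,\qquad\|(\Psi-\Phi)\circ G_\Psi\|_2\le\Delta,\qquad\|(\Psi-\Phi)\circ G_\Psi\|_4\le\Delta_4.\tag{10}$$

*For any integer $J\ge1$ and any $K\ge1$, there is a list $\mathcal G$ of forecasts of the above form with $\log|\mathcal G|\le\log J+C\sqrt K\,|\Lambda_K|$ and the following property. For every $\Psi\in\mathcal C$, some $g\in\mathcal G$ satisfies*

$$E\big(g(\mathcal X_1,\dots,\mathcal X_p)-\psi(\mathcal X_p)\big)^2\le C\Big\{\Delta^2\theta^{2p}+\frac{\Delta^2}J+\frac{p^24^JJ^2(\Delta_4/\Delta)^4}K\Big\}.\tag{11}$$

*Proof.* **The list.** Let $\eta$ range over the $J$ values $2^{-h}\Delta^2/J$, $1\le h\le J$. For a fixed $\eta$, for $\Psi\in\mathcal C$ and for $y=(y_2,\dots,y_p)\in\mathbb H^{p-1}$, define $u_\Psi(x,y)=\psi(z_p)$, where

$$z_1=x,\qquad z_i=P_i\Phi(z_{i-1})+Q_i\Psi(z_{i-1})+y_i .$$

Then

$$|u_\Psi(x,y)-u_\Psi(x',y')|\le\theta^p\|x-x'\|+\sum_{i=2}^p\theta^{p-i}\|y_i-y'_i\|.\tag{12}$$

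Let $\bar u_\Psi(x,y)$ be the expectation of $u_\Psi(x,y)$ when each $Q_iy_i$ is replaced by $Q_i\mathcal E_i^*$. It also satisfies (12). Put $f_\Psi(\xi,y)=\bar u_\Psi(G_\Psi(\xi),y)$. This function is bounded by 1 and is $A$-Lipschitz, for a constant $A\ge1$ depending only on $\rho$.

The projections $\Pi_{\Lambda_K}f_\Psi$ lie in the unit ball of a space of dimension $|\Lambda_K|$. With $s=2A/\sqrt K$, partition that ball into at most $\exp(C\sqrt K|\Lambda_K|)$ sets of diameter at most $se^{-2/s}$. From each set that contains such a projection, choose one corresponding $\Psi'\in\mathcal C$. The list $\mathcal G$ consists of the forecasts built from all these pairs $(\eta,\Psi')$.

**Change of measure.** Fix the true $\Psi\in\mathcal C$, and put

$$\delta_i=(\Psi-\Phi)(\mathcal X_{i-1}),\qquad Y_i=\mathcal E_i+P_i\delta_i,\qquad 2\le i\le p.$$

Then $\mathcal X_i=P_i\Phi(\mathcal X_{i-1})+Q_i\Psi(\mathcal X_{i-1})+Y_i$, and $P_iY_i=P_i(\mathcal X_i-\Phi(\mathcal X_{i-1}))$ is the residual of step 1. Consequently,

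$$\psi(\mathcal X_p)=u_\Psi(\mathcal X_1,Y),\qquad g(\mathcal X_1,\dots,\mathcal X_p)=\bar u_{\Psi'}(\mathcal X_1,Y).$$

Let $\mu$ be the law of $(\xi,Y)$. The shift $P_i\delta_i$ is a function of $(\xi,Y_2,\dots,Y_{i-1})$ and lies in a finite-dimensional space on which $\Gamma$ is invertible. Hence $\mu$ has a density $L$ with respect to $\gamma$, and

$$\log L(\xi,Y)=\sum_{i=2}^p\Big\{\langle\Gamma^{-1}P_i\delta_i,\mathcal E_i\rangle+\tfrac12\|\Gamma^{-1/2}P_i\delta_i\|^2\Big\}.$$

The first terms are martingale differences, and $\|\Gamma^{-1/2}P_i\delta_i\|^2\le\|\delta_i\|^2/\eta$. Therefore

$$E_\mu(\log L)^2\le\frac{2p\Delta^2}\eta+\frac{p^2\Delta_4^4}{2\eta^2}\le Cp^24^JJ^2(\Delta_4/\Delta)^4.\tag{13}$$

**Choice of the threshold.** Put $d_j=E\langle\delta_i,e_j\rangle^2$. By stationarity this does not depend on $i$, and $\sum_jd_j\le\Delta^2$. We have

$$\eta\,E_\mu\log L=\frac12\sum_{i=2}^p\sum_jd_j\,\frac\eta{\lambda_j}\,\mathbf 1\{\eta<\theta^{p-i}\lambda_j\}.$$

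The thresholds form a geometric sequence with ratio 2. The sum of this expression over all $J$ of them is therefore at most $\sum_i\theta^{p-i}\sum_jd_j\le\Delta^2/(1-\theta)$. So one threshold satisfies

$$\eta\,(1+E_\mu\log L)\le C\Delta^2/J.\tag{14}$$

Use this $\eta$, and let $\Psi'$ be the representative of the set containing $\Pi_{\Lambda_K}f_\Psi$.

**The error.** Write $\psi(\mathcal X_p)-g=T_1+T_2+T_3$, where

$$T_1=(u_\Psi-\bar u_\Psi)(G_\Psi(\xi),Y),\qquad T_2=(f_\Psi-f_{\Psi'})(\xi,Y),$$

$$T_3=\bar u_{\Psi'}(G_{\Psi'}(\xi),Y)-\bar u_{\Psi'}(G_\Psi(\xi),Y).$$

For $T_1$, work under $\gamma$ and condition on $\xi$ and all the $P_iy_i$. The coordinates of $Q_iy_i$ have variances at most $\eta\theta^{i-p}$. By (12), $T_1$ is a centred function of their standardised versions, with squared Lipschitz constant at most $\sum_i\theta^{2(p-i)}\eta\theta^{i-p}\le\eta/(1-\theta)$. Now (4), Lemma 2(i) and (14) give $ET_1^2\le C\Delta^2/J$.

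The function $f_\Psi-f_{\Psi'}$ satisfies the hypotheses of Lemma 1 with Lipschitz constant $2A$. Lemma 2(ii) and (13) then bound $ET_2^2$ by the last term of (11).

Finally, (10) and (12) give $ET_3^2\le\theta^{2p}\Delta^2$. ∎

### Selection from the list

For a fixed $g$, write $\mathcal R(g)=E(g(\mathcal X'_1,\dots,\mathcal X'_p)-\psi(\mathcal X'_p))^2$.

**Lemma 3.** *Let $N+p\le n/2$. Let $\mathcal G$ be a finite list of functions satisfying (8), which may depend on $\mathcal X_1,\dots,\mathcal X_N$. Let $\hat g\in\mathcal G$ minimise*

$$\sum_{i=N+p}^{n-1}\big(X_{i+1}-g(\mathcal X_{i-p+1},\dots,\mathcal X_i)\big)^2 .$$

*Then*

$$E[\mathcal R(\hat g)\mid\mathcal X_1,\dots,\mathcal X_N]\le\min_{g\in\mathcal G}\mathcal R(g)+C\sqrt{\log(2|\mathcal G|)/n}.$$

*Proof.* Up to a term free of $g$, the averaged criterion equals the average of $(g-\psi)^2$ minus twice the average of $(g-\psi)\varepsilon_{i+1}$. The second average is a normalised martingale, and it is sub-Gaussian with variance parameter $C/n$.

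In the first average, replace $\mathcal X_i$ by a stationary solution $\tilde{\mathcal X}_i$ that has the same innovations after time $N$ and an independent past. Since $\|\mathcal X_i-\tilde{\mathcal X}_i\|\le2\rho^{i-N-1}$ for $i>N$, (8) shows that the average changes by at most $C/n$. The new average has conditional mean $\mathcal R(g)$. By (8) and (A2), it is a $Cn^{-1/2}$-Lipschitz function of the innovation sequence in the $\ell^2$ norm. By (4), it too is sub-Gaussian with variance parameter $C/n$.

The maximal inequality for $|\mathcal G|$ sub-Gaussian variables completes the proof. ∎

## 6. Minimax Risk as a Function of the Number of Lags

### Polynomially decaying eigenvalues

**Theorem 2.** *Assume (A1)–(A3). For all large $n$ and all $1\le p\le n$,*

$$c\,\rho^{2p}\le(\log n)^aR_n(p)\le C.$$

*If in addition $\rho<1/\sqrt2$, then*

$$(\log n)^aR_n(p)\le C\Big\{(2\rho^2)^p+\frac1{\log\log n}\Big\}.\tag{15}$$

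*The constants and the threshold for $n$ do not depend on $p$.*

The proof needs a list of pilot operators.

**Lemma 4.** *Assume (A1)–(A3), let $n$ be large, and put $N=\lfloor n^{1/4}\rfloor$. From $\mathcal X_1,\dots,\mathcal X_N$ one can construct at most $\exp(n^{1/3})$ subsets $\mathcal C\subset\mathcal F$ with the following properties.*

- *The true operator lies in one of them with probability at least $1-Cn^{-1/8}$.*
- *Each $\mathcal C$ satisfies (10) for every $\Phi\in\mathcal C$, with $\Delta^2=C(\log n)^{-a}$ and $\Delta_4^2=\Delta^2\log\log n$.*

*The construction has only countably many possible outcomes.*

*Proof.* Here $Z=\xi$. The number of pairs $(l,j)$ with $\rho^l\lambda_j\ge v$ is at most $Cv^{-1/a}$. So, in decreasing order, the variances satisfy $v_\ell\le C\ell^{-a}$.

For an integer $m$, put $\omega_\ell=(\ell/m)^a$ for $\ell\le m$ and $\omega_\ell=(\ell/m)^{(a-1)/2}$ for $\ell>m$. Let $t_\ell=\omega_\ell/m$ and $\Lambda=\{\alpha:t\cdot\alpha\le1\}$. Comparison of sums with integrals gives

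$$\sum_\ell t_\ell v_\ell\le Cm^{-a},\qquad|\Lambda|\le e^m\prod_\ell(1-e^{-\omega_\ell})^{-1}\le e^{Cm}.$$

Take $m=\lfloor c\log n\rfloor$, with $c$ so small that $|\Lambda|\le n^{1/32}$.

*An output subspace.* Let $\Sigma=E\,\mathcal X_1\otimes\mathcal X_1$, and let $\hat\Sigma$ be its empirical version from the first $N$ curves. The coupling in the proof of Lemma 3 shows that the autocovariances of $\mathcal X_i\otimes\mathcal X_i$ decay geometrically. Hence $E\|\hat\Sigma-\Sigma\|_{HS}^2\le C/N$, and $\|\hat\Sigma-\Sigma\|\le N^{-1/4}$ with probability at least $1-Cn^{-1/8}$.

Round each of the $N$ curves, within distance $1/n$, to a point of a fixed countable dense set.Let $V$ be the span of the rounded curves. On the preceding event, $E\langle\mathcal X'_1,w\rangle^2\le2N^{-1/4}$ for every unit vector $w\perp V$. By Bessel's inequality, every Hermite coefficient of $G_\Psi$ has a component orthogonal to $V$ of squared norm at most $2N^{-1/4}$. Thus, with $P_V$ the projection onto $V$,

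$$\|(I-P_V)\Pi_\Lambda G_\Psi\|_2\le Cn^{-1/64}.\tag{16}$$

*The subsets.* Consider all operators in $\mathcal F$ that satisfy (16). Their images $P_V\Pi_\Lambda G_\Psi$ lie in a ball of radius $C$ in a space of dimension at most $N|\Lambda|\le n^{9/32}$. Partition this ball into at most $\exp(n^{1/3})$ sets of diameter at most $1/n$. The subsets $\mathcal C$ are their nonempty preimages.

Let $\Psi$ and $\Phi$ lie in the same subset, and put $F=G_\Psi-G_\Phi$. Then $F$ is $C$-Lipschitz, $\|F\|\le2$ and $\|\Pi_\Lambda F\|_2\le Cn^{-1/64}$. By (5),

$$\|F\|_2^2\le Cn^{-1/32}+C\sum_\ell t_\ell v_\ell\le Cm^{-a}.$$

For the fourth moment, put $t'=(a\log m)\,t$. Jensen's inequality and the equivalence of Gaussian moments give $\|F-S_{t'}F\|_4^2\le Cm^{-a}\log m$. Also

$$\|S_{t'}F\|_4^4\le4\|S_{t'}F\|_2^2\le C(n^{-1/32}+m^{-2a}).$$

Hence $\|F\|_4^2\le Cm^{-a}\log m$.

Finally, let $\mathcal X^\Phi$ be the solution for $\Phi$ driven by the same innovations as $\mathcal X$. Then

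$$(\Psi-\Phi)(\mathcal X_1)=(\mathcal X_2-\mathcal X_2^\Phi)+\Phi(\mathcal X_1^\Phi)-\Phi(\mathcal X_1).$$

By stationarity, $\|(\Psi-\Phi)\circ G_\Psi\|_r\le2\|F\|_r$ for $r=2,4$. ∎

### Proof of Theorem 2

The lower bound is Theorem 1.

For the upper bounds, choose one $\Phi$ in each subset of Lemma 4. Applying Lemma 3 with $p=1$ to the functions $\langle\Phi(\cdot),e_1\rangle$ gives $R_n(1)\le\Delta^2+Cn^{-1/8}$. This proves the first upper bound.

Now let $\theta=\sqrt2\rho<1$, and let $p_n$ be the least integer $p\ge1$ with $\theta^{2p}\le1/\log\log n$. By monotonicity it suffices to prove (15) for $p\le p_n$. Apply Proposition 1 to each pair $(\mathcal C,\Phi)$ with

$$J=\lceil\tfrac18\log\log n\rceil,\qquad K=(\log n)^{a+1/2}.$$

Since $4^J\le4(\log n)^{1/5}$, the last term of (11) is $o(\Delta^2/J)$. The right side of (11) is therefore at most $C\Delta^2(\theta^{2p}+1/\log\log n)$.

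It remains to count the list. For every $u>0$,

$$\log|\Lambda_K|\le uK-\sum_\ell\log(1-e^{-u/v_\ell})\le uK+Cp\,u^{-1/a},$$

because $Z$ consists of $p$ groups of coordinates, each with ordered variances at most $C\ell^{-a}$. Taking $u=K^{-a/(a+1)}$ gives $\log|\Lambda_K|\le CpK^{1/(a+1)}=o(\log n)$.

The union of all the lists thus has at most $\exp(n^{1/2})$ members for large $n$. Selection by Lemma 3 adds $O(n^{-1/4})$ to the risk, and the exceptional event of Lemma 4 adds $O(n^{-1/8})$. ∎

**Corollary 2.** *Assume (A1)–(A3) and $\rho<1/\sqrt2$.*

*(i) There is a forecast $\hat X_{n+1}$ based on the single path $\mathcal X_1,\dots,\mathcal X_n$ such that*

$$\sup_{\Psi\in\mathcal F}E(\hat X_{n+1}-X_{n+1})^2-\lambda_1\le\frac C{(\log n)^a\log\log n}.$$

*The right side is $o(R_n(p))$ for every fixed $p$.*

*(ii) For every $p\ge1$ and $\kappa\in(0,1)$ there is a fixed $p'$ such that $R_{\lfloor n^\kappa\rfloor}(p')\le\frac12R_n(p)$ for all large $n$.*

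*Proof.* For (i), learn the rule with $p_n$ lags on the first half of the path and apply it to the last $p_n$ curves. These can be coupled, within distance $C\rho^{n/2-p_n}$, to a stationary stretch independent of the first half. Now use (8) and (15).

For (ii), choose $p'$ so that $C\kappa^{-a}(2\rho^2)^{p'}<c\rho^{2p}/4$, with the constants of Theorem 2. ∎

### Innovations of large rank

**Theorem 3.** *Assume (A1), (A2) and (A4). For every $p\ge1$ there is an integer $k=k(p,\rho)$, independent of $d$ and $\Gamma$, such that*

$$R_n(p)\le C\rho^{2p}\qquad\text{for }n\ge d^k.$$

*If (A5) also holds, then*

$$c\,\rho^{2p}\le R_n(p)\le C\rho^{2p}\qquad\text{for }d^k\le n\le e^{d/6-6}.$$

*The constants $c$ and $C$ depend only on $\rho$.*

### Proof of Theorem 3

Take $\Phi=0$, so that $\theta=\rho$. Condition (10) holds with $\mathcal C=\mathcal F$ and $\Delta=\Delta_4=2$. With $J=\lceil\rho^{-2p}\rceil$ and $K=p^24^JJ^3$, the right side of (11) is at most $C\rho^{2p}$.

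All variances $v_\ell$ are at most 1, and their sum is at most $(p+(1-\rho)^{-1})d$. An index in $\Lambda_K$ therefore has total degree at most $K$, and it involves only coordinates with $v_\ell\ge1/K$. Hence

$$|\Lambda_K|\le\big(1+K(p+(1-\rho)^{-1})d\big)^K .$$

It follows that $\log(2|\mathcal G|)\le d^{k'}$ for some $k'=k'(p,\rho)$. Choose $k$ so large that $2^k\ge2p$ and $2^{k'-k}\le\rho^{4p}$. Lemma 3 with $N=0$ gives the upper bound.

If $n\le e^{d/6-6}$, then $\lceil3\log n\rceil+16\le d/2$. The lower bound now follows from (A5) and Theorem 1. ∎

**Remark.** Assume (A4) and (A5), and fix a target accuracy below the lower bound for $p=1$. Estimating $\psi$ to this accuracy requires more than $e^{d/6-6}$ curves. Forecasting to the same accuracy from a suitable fixed number of lags requires a number of curves polynomial in $d$. Throughout the range of Theorem 3, more learning data cannot change the order of the risk, whereas more lags can.

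**Remark (limits of the results).** The upper bounds are information-theoretic. The lists are not claimed to be efficiently computable, and $k(p,\rho)$ is not optimised. Gaussianity and knowledge of $\Gamma$ are used. Under (A3), we do not determine the exact geometric factor between $\rho^2$ and $2\rho^2$, the behaviour in $p$ when $\rho\ge1/\sqrt2$, or the optimal rate when the number of lags is unrestricted.

## References

Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Delsol, L. (2009). Advances on asymptotic normality in non-parametric functional time series analysis. *Statistics* 43, 13–33.

Dudley, R. M., Kulkarni, S. R., Richardson, T. and Zeitouni, O. (1994). A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory* 40, 883–885.

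Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. *Aust. N. Z. J. Stat.* 49, 267–286.

Hairer, M. (2002). Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probab. Theory Related Fields* 124, 345–380.

Krebs, J. T. N. and Franke, J. E. (2018). The autoregression bootstrap for kernel estimates of smooth nonlinear functional time series. arXiv:1811.06172.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6, 1745–1778.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

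Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli* 22, 1729–1744.

Olson, E. and Titi, E. S. (2003). Determining modes for continuous data assimilation in 2D turbulence. *J. Stat. Phys.* 113, 799–840.

Suzuki, S. and Terada, Y. (2026). Exponential mixing properties of nonlinear functional autoregressive models. arXiv:2605.25633.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhu, T. (2015). Kernel estimation of nonparametric functional autoregression and its bootstrap approximation. Presentation, University of California, San Diego.

Zhu, T. and Politis, D. N. (2017). Kernel estimates of nonparametric functional autoregression models and their bootstrap approximation. *Electron. J. Stat.* 11, 2876–2906.
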